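\documentclass[11pt,onecolumn]{article}
\usepackage[top=1in, bottom=1in, left=1.25in, right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}

\newcommand{\bh}{{\mathbf h}}
\newcommand{\bu}{{\mathbf u}}
\newcommand{\bv}{{\mathbf v}}
\newcommand{\bw}{{\mathbf w}}
\newcommand{\by}{{\mathbf y}}
\newcommand{\T}{{\rm T}}
\newcommand{\E}{{\rm E}}
\newcommand{\R}{{\mathbb R}}

\begin{document}

\title{A Short Proof of Consistency for Maximum Likelihood Estimation from Perturbed Sign Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum likelihood (ML) estimation of a deterministic vector from the signs of noisy linear measurements is considered, where the sensing matrix carries a Gaussian perturbation. Zhu, Wang, and Gu showed that the ML estimator is consistent. We give a one-page proof of their theorem from Taylor's formula and the ordinary law of large numbers. The tangent bound on each log-likelihood term is clipped, using the fact that a probability is at most one. The estimation error is then controlled by three sample means, none of which involves the estimate. No uniform convergence, covering argument, or information inequality is needed. The proof gives almost sure convergence, assumes no moments of the sensing vectors, and applies with or without a norm constraint on the parameter. A direct derivation of the Cram\'{e}r-Rao Lower Bound (CRLB) for the same model is also included.
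\end{abstract}

\section{Introduction}

In estimation from sign measurements with a perturbed sensing matrix, a parameter $\bw\in\R^p$ is to be recovered from
\begin{align}\label{model}
\by={\rm sign}\left(({\mathbf H}+{\mathbf E})^\T\bw+{\mathbf n}\right).
\end{align}
The matrix ${\mathbf H}=[\bh_1,\cdots,\bh_N]\in\R^{p\times N}$ is available to the estimator. The perturbation $\mathbf E$ and the noise $\mathbf n$ are unobserved, with \emph{i.i.d.} entries distributed as ${\mathcal N}(0,\sigma_e^2)$ and ${\mathcal N}(0,\sigma_n^2)$, respectively, and $\mathbf H$, $\mathbf E$, $\mathbf n$ are independent. The variances $\sigma_e^2\geq0$ and $\sigma_n^2>0$ are known. The sign is taken entrywise, with value $1$ on positive numbers and $-1$ elsewhere.

Zhu, Wang, and Gu \cite[Theorem 1]{ZWG} showed that the ML estimator in (\ref{model}) converges in probability to the true parameter, provided that the parameter lies in a ball and the $\bh_i$ are drawn from a continuous distribution. The purpose of this paper is to give a simpler proof of that theorem.

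\subsection{Problem Background}

After a change of variables, (\ref{model}) becomes a probit model. The usual difficulty in proving consistency is that the law of large numbers describes the log-likelihood at a fixed parameter, whereas the estimate depends on the data. One therefore has to control the log-likelihood at all parameters simultaneously.

The theorem of \cite{ZWG} has a second difficulty, because its statement does not restrict the tails of the sensing vectors. For heavy-tailed $\bh_i$, the expected log-likelihood may equal $-\infty$ at every false parameter, and the score may have no mean (see Section~\ref{sec_tails}). A proof of the theorem as stated has to cover this case.

\subsection{Main Contribution}

We treat both difficulties with one scalar inequality. Let $\Phi$ and $\phi$ be the standard Gaussian distribution function and density. The increment $\log\Phi(x+d)-\log\Phi(x)$ is at most $\phi(x)d/\Phi(x)$ by concavity, and at most $1/\Phi(x)$ because $\Phi\leq1$. When $x$ and $d$ range over bounded intervals, both bounds leave room for a quadratic term, so that
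\begin{align}\notag
\log\Phi(x+d)-\log\Phi(x)\leq\frac{\min\{\phi(x)d,\,1\}}{\Phi(x)}-a\,d^2
\end{align}
for some $a>0$. We use the first entry of the minimum for short sensing vectors and the second for long ones. The denominator is the probability of the observed sign, so it cancels when expectations are taken. A short vector then contributes a linear term of mean zero, and a long vector contributes a term of mean $2$, however long it is. Long vectors are rare, and consistency follows. The complete argument is in Appendix~\ref{app_con}.

We take the consistency theorem to be the main theorem of \cite{ZWG}. That paper contains one other theorem, a formula for the CRLB. The same cancellation gives it in a few lines, which we include for completeness. That calculation is the textbook one, and no novelty is claimed for it.

\subsection{Related Work}

The proof in \cite{ZWG} follows the treatment of the probit model by Newey and McFadden \cite{NM}. It combines the information inequality, a dominating function, a uniform law of large numbers, and a theorem on the convergence of maximizers. For concave objectives, the uniform law can be replaced by the lemma that pointwise convergence of concave functions is locally uniform; see \cite[Theorem 2.7]{NM} and Hjort and Pollard \cite{HP}. Both routes work with a finite expected log-likelihood.

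The simplest earlier route known to us that needs no moments is that of Wald \cite{Wald}, in the streamlined form given by Chen \cite[Section 2.1]{Chen}. It covers the false parameters by finitely many balls and bounds the supremum of the likelihood on each. On a bounded parameter set it yields almost sure consistency in (\ref{model}) without moments. Thus our contribution is the proof rather than that conclusion. The two arguments are compared in Section~\ref{sec_compare}.

The closest method to ours is to expand the log-likelihood at the true parameter and to compare the score with the curvature. This idea goes back to Cram\'{e}r \cite{Cramer}. It was combined with concavity for generalized linear models by Fahrmeir and Kaufmann \cite{FK}, and it underlies finite-sample results for logistic regression such as \cite{CLM}. The strict concavity of $\log\Phi$ is classical; see \cite{CRZ} for a recent study of the curvature of the probit likelihood. We borrow these ideas, together with the change of variables used in \cite{ZWG}. The step we add is the clipping, which removes the need to control the score of the long sensing vectors. Truncation is itself a standard device, but we are not aware of an earlier proof of this theorem, or of its probit special case, along these lines.

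\vspace{1em}
\leftline{\textbf{Notation}}

The Euclidean norm is written $\|\cdot\|$, the smallest eigenvalue of a symmetric matrix $\lambda_{\min}(\cdot)$, and the trace ${\rm tr}(\cdot)$. The true parameter is $\bw_0$. A generic copy of $(\bh_i,y_i)$ is written $(\bh,y)$, and $\E[\cdot]$ stands for expectation.

Section~\ref{sec_ml} sets up the estimator and states the consistency theorem, and Section~\ref{sec_crlb} states the CRLB. Section~\ref{sec_disc} compares our proof with the earlier ones, and Section~\ref{sec_conc} concludes. The two theorems are proved in the appendices.

\section{Maximum Likelihood Estimator}\label{sec_ml}

The entries of ${\mathbf E}^\T\bw+{\mathbf n}$ are independent centered Gaussian variables of variance $\sigma_z^2=\sigma_n^2+\sigma_e^2\|\bw\|^2$. As in \cite{ZWG}, put $\bv=\bw/\sigma_z$. Since $1-\sigma_e^2\|\bv\|^2=\sigma_n^2/\sigma_z^2>0$, the parameter is recovered from $\bv$ by
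\begin{align}\label{inverse}
\bw=\frac{\sigma_n\bv}{\sqrt{1-\sigma_e^2\|\bv\|^2}},
\end{align}
which is continuous on the open set $\{\bv:\sigma_e\|\bv\|<1\}$. Let $\bv_0$ correspond to $\bw_0$. Given $\mathbf H$, the signs are independent, and the $i$th sign takes the value $y_i$ with probability $\Phi(y_i\bh_i^\T\bv)$. The normalized log-likelihood, in terms of $\bw$ or of $\bv$, is therefore
\begin{align}\notag
l_N(\bw)=L_N(\bv)=\frac1N\sum_{i=1}^N\log\Phi\left(y_i\bh_i^\T\bv\right).
\end{align}
An ML estimate over a set ${\mathcal W}\subseteq\R^p$ is any maximizer of $l_N$ on $\mathcal W$.

The cancellation mentioned in the introduction is the following. Each value of $y$ is weighted by its own probability, so for any function $f$,
\begin{align}\label{cancel}
\E\left[\left.\frac{f(y)}{\Phi(y\bh^\T\bv_0)}\,\right|\,\bh\right]=f(1)+f(-1).
\end{align}

\begin{theorem}\label{thm_con}
Let $\bw_0\in\R^p$, and let $\bh_1,\bh_2,\cdots$ be i.i.d. with
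\begin{align}\label{span}
\Pr(\bh^\T\bu=0)<1\quad\text{for every }\bu\neq{\mathbf 0}.
\end{align}
Then, almost surely,
\begin{align}\label{shrink}
\sup\left\{\|\bw-\bw_0\|:\ \bw\in\R^p,\ l_N(\bw)\geq l_N(\bw_0)\right\}\rightarrow0\quad\text{as }N\rightarrow\infty.
\end{align}
In particular, let $\mathcal W$ be any closed set containing $\bw_0$. Almost surely, an ML estimate over $\mathcal W$ exists for all large $N$, and every sequence of such estimates converges to $\bw_0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app_con}.
\end{proof}

A continuous distribution, in the usual sense of having a density, gives zero mass to every hyperplane and so satisfies (\ref{span}). Almost sure convergence implies convergence in probability. Hence \cite[Theorem 1]{ZWG} follows on taking ${\mathcal W}=\{\bw:\|\bw\|\leq R_w\}$, with $\bw_0$ allowed on the boundary. The choice ${\mathcal W}=\R^p$ covers the unconstrained estimator. The estimator that \cite{ZWG} uses in practice, namely the projection of the unconstrained one onto the ball, is covered as well, because the projection does not increase the distance to $\bw_0$.

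Condition (\ref{span}) cannot be weakened. If $\bh^\T\bu=0$ almost surely for some $\bu\neq{\mathbf 0}$, then all multiples of $\bu$ produce the same distribution of the data, and no estimator can distinguish them.

\section{Cram\'{e}r-Rao Lower Bound}\label{sec_crlb}

In this section $\mathbf H$ is deterministic. The Fisher information matrix is ${\mathbf J}=-\E[\nabla_\bw^2\log\Pr(\by;\bw)]$, where the expectation is taken under $\bw$. Put $t_i=\bh_i^\T\bw/\sigma_z$, and define $\mathbf M$ and the diagonal matrix ${\mathbf \Lambda}={\rm diag}(\lambda_{11},\cdots,\lambda_{NN})$ by
\begin{align}\notag
{\mathbf M}=\left({\mathbf I}-\frac{\sigma_e^2}{\sigma_z^2}\bw\bw^\T\right){\mathbf H},\qquad
\lambda_{ii}=\frac{\phi(t_i)^2}{\sigma_z^2}\left(\frac1{\Phi(t_i)}+\frac1{\Phi(-t_i)}\right).
\end{align}

\begin{theorem}[{\cite[Theorem 2]{ZWG}}]\label{thm_crlb}
One has ${\mathbf J}={\mathbf M}{\mathbf \Lambda}{\mathbf M}^\T$. If $\mathbf H$ has full row rank, then $\mathbf J$ is invertible, and every unbiased estimator $\hat\bw$ obeys
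\begin{align}\notag
\E\left[\|\hat\bw-\bw\|^2\right]\geq{\rm tr}\left({\mathbf J}^{-1}\right).
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app_crlb}.
\end{proof}

The derivation in \cite{ZWG} computes a Hessian in $\bv$ and returns to $\bw$ through a Jacobian and the Sherman-Morrison formula. Computing the covariance of the score from (\ref{cancel}) avoids these steps.

\section{Further Discussion}\label{sec_disc}

Nothing in this section is used in the proofs.

\subsection{The Case of Heavy-Tailed Sensing Vectors}\label{sec_tails}

The dominating function in \cite[Appendix A]{ZWG} grows like $\|\bh\|^2$, and the uniform law of large numbers requires it to be integrable. That argument therefore assumes implicitly that $\E[\|\bh\|^2]<\infty$.

A better dominating function would not remove the restriction. Take $p=1$, $w_0=0$, and let $h$ have a Cauchy distribution. Then $y$ is a fair sign independent of $h$. From $\Phi(-|t|)\leq{\rm e}^{-t^2/2}$ we get
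\begin{align}\notag
\E\left[\log\Phi(yhv)\right]\leq-\frac{v^2}{4}\,\E[h^2]=-\infty\quad\text{for every }v\neq0.
\end{align}
There is thus no finite limit to which the uniform law or the concavity lemma could be applied. The score at the true parameter, $2\phi(0)yh$, is not integrable, so the law of large numbers does not apply to the unclipped Taylor expansion either. This example satisfies the hypotheses of \cite[Theorem 1]{ZWG}, and Appendix~\ref{app_con} covers it without modification.

\subsection{Comparison with the Covering Argument}\label{sec_compare}

Wald's method does handle this example. Written out for (\ref{model}) along the lines of \cite{Chen}, it has five steps.
\begin{enumerate}
\item The expected log-likelihood ratio is shown to be strictly negative at each false parameter.
\item The supremum of that ratio over a small ball is shown to have an integrable positive part.
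\item The ball is shrunk, and a convergence theorem for integrals shows that the expected supremum becomes negative.
\item For each tolerance, finitely many such balls are chosen to cover the parameters outside the tolerance.
\item The law of large numbers is applied on each ball.
\end{enumerate}
The unconstrained estimator needs a further argument, since the likelihood need not vanish as $\|\bw\|\rightarrow\infty$.

Our proof keeps the law of large numbers and the bound $\Phi\leq1$, which is also what justifies the second step. Taylor's formula replaces the rest. The parameter then enters the upper bound only through a linear form and a quadratic form. The convergence of their finitely many coefficients controls all parameters at once, and the outcome is the explicit inequality (\ref{error}) for the error.

\section{Conclusion}\label{sec_conc}

The consistency of the ML estimator from sign measurements with a perturbed sensing matrix was derived from a clipped tangent inequality for $\log\Phi$ and the law of large numbers for three sample means. The argument gives almost sure convergence for every distribution of the sensing vectors under which the parameter is identifiable, and it needs no bound on the parameter.

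\appendix

\section{Proof of Theorem~\ref{thm_con}}\label{app_con}

\begin{proof}
\emph{The clipped tangent inequality.} The function $g=\log\Phi$ is negative, has $g'=\phi/\Phi$, and satisfies
\begin{align}\notag
g''(t)=-\frac{\phi(t)}{\Phi(t)^2}\bigl(\phi(t)+t\Phi(t)\bigr)=-\frac{\phi(t)}{\Phi(t)^2}\int_{-\infty}^t(t-s)\phi(s)\,{\rm d}s<0.
\end{align}
Let $a(\bh)$ be the smaller of $1/(1+\|\bh\|^2)$ and the minimum of $-g''(t)/2$ over $|t|\leq(\|\bv_0\|+1)\|\bh\|$. This is a positive continuous function of $\bh$. For $\|\bu\|\leq1$ and $y=\pm1$, put $x=y\bh^\T\bv_0$ and $d=y\bh^\T\bu$. Then
\begin{align}\label{clip}
g(x+d)-g(x)\leq\frac{\min\{\phi(x)d,\,1\}}{\Phi(x)}-a(\bh)\,d^2.
\end{align}
With the first entry of the minimum, this is Taylor's formula with the Lagrange remainder. With the second, it follows from $g(x+d)\leq0$, $-g(x)\leq1/\Phi(x)-1$, and $a(\bh)d^2\leq1$.

\medskip
\emph{Averaging.} Fix a positive integer $K$, write $x_i=y_i\bh_i^\T\bv_0$, and define, with sums over $i\leq N$,
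\begin{align}\notag
{\mathbf A}_N=\frac1N\sum_i a(\bh_i)\bh_i\bh_i^\T,\quad
{\mathbf b}_N=\frac1N\sum_{\|\bh_i\|\leq K}\frac{y_i\phi(x_i)}{\Phi(x_i)}\bh_i,\quad
c_N=\frac1N\sum_{\|\bh_i\|>K}\frac1{\Phi(x_i)}.
\end{align}
Average (\ref{clip}) over the measurements, using the first entry of the minimum when $\|\bh_i\|\leq K$ and the second otherwise. For all $\|\bu\|\leq1$ this gives
\begin{align}\notag
L_N(\bv_0+\bu)-L_N(\bv_0)\leq{\mathbf b}_N^\T\bu+c_N-\bu^\T{\mathbf A}_N\bu.
\end{align}
Let ${\mathcal U}_N=\{\bu\in\R^p:L_N(\bv_0+\bu)\geq L_N(\bv_0)\}$ and $\delta_N=\sup\{\|\bu\|:\bu\in{\mathcal U}_N,\ \|\bu\|\leq1\}$. The left side above is nonnegative on ${\mathcal U}_N$, and hence
\begin{align}\label{error}
\lambda_{\min}({\mathbf A}_N)\,\delta_N^2\leq\|{\mathbf b}_N\|+c_N.
\end{align}

\medskip
\emph{Passing to the limit.} Each of ${\mathbf A}_N$, ${\mathbf b}_N$, $c_N$ is a mean of $N$ \emph{i.i.d.} terms, with omitted terms counted as zero. The terms of ${\mathbf A}_N$ are bounded, and their mean $\mathbf A$ is positive definite, because $\E[a(\bh)(\bh^\T\bu)^2]>0$ for $\bu\neq{\mathbf 0}$ by (\ref{span}). The terms of ${\mathbf b}_N$ are bounded. Since $\phi(x_i)=\phi(\bh_i^\T\bv_0)$, they have mean $\mathbf 0$ by (\ref{cancel}) with $f(y)=y$. The terms of $c_N$ are nonnegative and have mean $2\Pr(\|\bh\|>K)$ by (\ref{cancel}) with $f=1$. By the strong law of large numbers and (\ref{error}), almost surely, for every positive integer $K$,
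\begin{align}\notag
\limsup_{N\rightarrow\infty}\delta_N^2\leq\frac{2\Pr(\|\bh\|>K)}{\lambda_{\min}({\mathbf A})}.
\end{align}
Neither $\delta_N$ nor $\mathbf A$ depends on $K$. Letting $K\rightarrow\infty$ shows that $\delta_N\rightarrow0$ almost surely.

\medskip
\emph{Returning to $\bw$.} Since $g$ is concave, ${\mathcal U}_N$ is a convex set containing $\mathbf 0$. Once $\delta_N<1$, it contains no unit vector, and so all of it lies within distance $\delta_N$ of $\mathbf 0$. Thus $l_N(\bw)\geq l_N(\bw_0)$ implies $\|\bv-\bv_0\|\leq\delta_N$, and the continuity of (\ref{inverse}) at $\bv_0$ gives (\ref{shrink}). Finally, for large $N$ the set $\{\bw\in{\mathcal W}:l_N(\bw)\geq l_N(\bw_0)\}$ is nonempty, closed, and bounded. The continuous function $l_N$ therefore attains its maximum over $\mathcal W$. Every maximizer lies in this set, so the maximizers converge to $\bw_0$ by (\ref{shrink}).
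\end{proof}

\section{Proof of Theorem~\ref{thm_crlb}}\label{app_crlb}

\begin{proof}
Let ${\mathbf m}_i$ be the $i$th column of $\mathbf M$. Differentiation gives $\nabla_\bw t_i={\mathbf m}_i/\sigma_z$, so the score is
\begin{align}\notag
{\mathbf s}=\nabla_\bw\log\Pr(\by;\bw)=\sum_{i=1}^N\frac{y_i}{\Phi(y_it_i)}\cdot\frac{\phi(t_i)}{\sigma_z}\,{\mathbf m}_i.
\end{align}
The variables $y_i/\Phi(y_it_i)$ are independent. By (\ref{cancel}), with $\bw$ as the true parameter, they have mean zero and variance $1/\Phi(t_i)+1/\Phi(-t_i)$. Hence $\E[{\mathbf s}]={\mathbf 0}$ and $\E[{\mathbf s}{\mathbf s}^\T]={\mathbf M}{\mathbf \Lambda}{\mathbf M}^\T$. Differentiating the finite sum $\sum_\by\Pr(\by;\bw)=1$ twice shows that ${\mathbf J}=\E[{\mathbf s}{\mathbf s}^\T]$.

Every eigenvalue of ${\mathbf I}-\sigma_e^2\bw\bw^\T/\sigma_z^2$ equals $1$ or $\sigma_n^2/\sigma_z^2$, and every $\lambda_{ii}$ is positive. So $\mathbf J$ is invertible when $\mathbf H$ has full row rank. For an unbiased estimator, differentiating $\sum_\by\hat\bw(\by)\Pr(\by;\bw)=\bw$ and using $\E[{\mathbf s}]={\mathbf 0}$ gives $\E[(\hat\bw-\bw){\mathbf s}^\T]={\mathbf I}$. Therefore
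\[
0\leq\E\left[\|\hat\bw-\bw-{\mathbf J}^{-1}{\mathbf s}\|^2\right]=\E\left[\|\hat\bw-\bw\|^2\right]-{\rm tr}\left({\mathbf J}^{-1}\right).\qedhere
\]
\end{proof}

\end{document}
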